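\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\title{\bf Mean Reversion in a Convex Well Costs No More Than the Cube-Root Law Predicts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\shalf}{{\textstyle\frac{1}{2}}}
\newtheorem{theorem}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
The cube-root law for trading one asset under a linear cost $\eps$ is usually regarded as an approximation for cheap markets. We show that, for a mean-variance objective, it is a one-sided bound at every level of cost. The assumption is that the driving factors, of which there may be any number, follow a stationary reversible diffusion in a convex potential, with variance proportional to that of the asset. The minimal loss and the long-run optimal turnover then never exceed their leading-order formulas. For a Lipschitz target position, the long-run optimal buffer is never narrower, in factor space, than the cube-root width evaluated at the largest gamma. A lower bound over all strategies shows that the constant in the loss cannot be improved for any square-integrable target, and that the loss is $O(\eps^{2/3})$ exactly when the gradient of the target is in a weighted $L^{4/3}$ space. Neither convexity nor reversibility can be dropped from the bound on the loss.
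\end{abstract}

\section*{Introduction}

A trader who pays $\eps$ per lot cannot afford to follow a diffusing target position exactly. The remedy is a no-trade zone (NT), flanked by discrete-trade zones (DT) from which one trades back to its edge \cite{DN}. Martin \& Sch\"oneborn \cite{MS} derived equations for the edges when the traded instrument is a general mean-reverting diffusion. Expanding them, they found an NT zone of width proportional to $\eps^{1/3}$, with an explicit constant, and a loss of value proportional to $\eps^{2/3}$. One of their numerical examples is an expensive market, in which $\eps$ is nearly a quarter of the standard deviation of the price, and the approximation still does well. We ask how far these formulas can be pushed, both towards large costs and towards irregular targets.

The limit $\eps\to0$ is well studied. The cube root appears in Shreve \& Soner \cite{SS} for the Merton problem and in Whalley \& Wilmott \cite{WW} for option hedging. Martin \cite{Martin} carried the formula of \cite{MS} over to several factors, and general expansions are due to Soner \& Touzi \cite{ST} and Kallsen \& Muhle-Karbe \cite{KM}. When the target is an It\^o process with continuous coefficients, Cai, Rosenbaum \& Tankov \cite{CRT1,CRT2} prove asymptotic lower bounds over all strategies and study rules that attain them.

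Less is known at a fixed cost. For a Brownian target with constant weights the leading-order formula is exact, by scaling. For an Ornstein-Uhlenbeck (OU) predictor, de Lataillade \& Chaouki \cite{LC} study the boundary equations without assuming that costs are small. The general estimates closest to ours are those of Bouchard \& Muhle-Karbe \cite{BM}, who bound the loss by a multiple of $\eps^{2/3}$ for semimartingale targets, and of Autran \cite{Autran}, who gives two-sided bounds of the right order for small costs, together with exact asymptotics for fractional targets. The constants in these bounds are not the asymptotic ones.

Our main result is that, when the factors revert in a convex potential, \emph{the leading-order formula for the loss is itself an upper bound}. There is no remainder term, no restriction on $\eps$, and no dependence on the dimension or on higher derivatives of the target. In the long-run problem the same holds for turnover, and for Lipschitz targets there is a companion lower bound on the width of the buffer. In the model of \cite{MS}, convexity just says that the costfree position does not increase when the price rises. As far as we know these inequalities are new even for the OU process.

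We then show that no strategy improves on the constant as $\eps\to0$, whatever the square-integrable target. The target need not be a semimartingale, so this goes beyond the setting of \cite{CRT1}. For convex potentials the two results together determine exactly when the two-thirds law holds, in the manner of the Bourgain--Brezis--Mironescu characterisation of Sobolev spaces \cite{BBM}. Finally we give examples in which convexity or reversibility is removed and the formula understates the loss by an arbitrarily large factor.

The method is to cut the position into thin layers, each of which is either held or not. This device is well known in singular control \cite{GT}. A layer changes hands at a rate given by a capacity, as in transition path theory \cite{EV}. The new step is a sharp bound on that capacity in terms of a mean exit time, whose integral over the layers is at most the bid-offer spread.

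\section*{Notational preliminaries; Leading-order formulas}

Let $V\in C^1(\R^d)$, and let $\sigma$ be a continuous positive function on $\R^d$. Put $\rho=e^{-V}$. We assume that $\rho$ and $\rho/\sigma^2$ are integrable, and add a constant to $V$ so that $2\rho/\sigma^2$ is a probability density. The factors obey
\begin{equation}
dX_t=-\shalf\sigma(X_t)^2\,\nabla V(X_t)\,dt+\sigma(X_t)\,dW_t .
\label{eq:dyn}
\end{equation}
Their generator is $\shalf\sigma^2\LL$, where
\[
\LL=\Delta-\nabla V\cdot\nabla .
\]
Thus $X$ is a time change of the recurrent diffusion $Y$ with generator $\LL$, and is reversible with invariant density $2\rho/\sigma^2$. We take $X$ to be stationary and defined for all $t\in\R$, so that $\ex[\shalf\sigma^2f(X_t)]=\int f\rho$. Integrals with no stated variable are over $\R^d$, with respect to Lebesgue measure.

The traded asset has variance rate $\sigma(X_t)^2$ and drift $\sigma(X_t)^2g(X_t)/G$, where $G>0$ is the risk appetite and $g\in L^2(\rho)$. With the objective of \cite{MS}, a position $\theta$ earns expected utility at the rate
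\[
\frac{\sigma^2g\,\theta}{G}-\frac{\sigma^2\theta^2}{2G}
=\frac{\sigma^2g^2}{2G}-\frac{\sigma^2(\theta-g)^2}{2G}.
\]
So $g$ is the costfree position, or target, and $|\nabla g|$ is its `gamma'. Two cases are worth keeping in mind.
\begin{itemize}
\item In \cite{MS}, $d=1$ and the asset is $X$ itself, with drift $\mu$. Then $g=G\mu/\sigma^2=-\shalf GV'$, and $V$ is convex exactly when $g$ is nonincreasing.
\item An asset of constant volatility may have as its drift any square-integrable function of a reversible multivariate OU process. A linear change of coordinates gives (\ref{eq:dyn}) with $V$ a convex quadratic.
\end{itemize}

A strategy is any adapted right-continuous process $(\theta_t)_{t\ge0}$ of locally finite variation\footnote{We allow any filtration satisfying the usual conditions to which $X$, including its past, is adapted and in which $W$ is a Brownian motion. Strategies need not be Markovian.}. Its accumulated loss, relative to costfree trading, is
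\[
A_t=\int_0^t\frac{\sigma(X_s)^2\big(\theta_s-g(X_s)\big)^2}{2G}\,ds+\eps\int_{(0,t]}|d\theta_s| .
\]
The minimal loss rates, discounted at a rate $r>0$ and in the long run, are
\[
\Lambda_r(\eps)=\inf_\theta\ r\,\ex\int_0^\infty e^{-rt}\,dA_t,
\qquad
\Lambda_0(\eps)=\inf_\theta\ \liminf_{t\to\infty}\frac{\ex A_t}{t}.
\]
The first is the criterion of \cite{MS}, with the factors started in equilibrium and no charge for the opening position. A strategy is called stationary if $(X,\theta)$ is, and its turnover is then $\ex\int_{(0,1]}|d\theta_s|$.

The cube-root law \cite{MS,Martin} assigns to the NT zone the half-widths
\begin{equation}
\left(\frac{3\eps G}{2|\nabla g|}\right)^{1/3}
\qquad\mbox{and}\qquad
\delta=\left(\frac{3\eps G|\nabla g|^2}{2}\right)^{1/3}
\label{eq:cube}
\end{equation}
in the factor (horizontal) and position (vertical) directions respectively. The corresponding leading-order loss is $\ex[\sigma^2\delta^2/2G]=K\eps^{2/3}$, and the leading-order turnover is $\frac23K\eps^{-1/3}$, where
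\begin{equation}
K=\left(\frac{9}{4G}\right)^{1/3}\int|\nabla g|^{4/3}\rho .
\label{eq:K}
\end{equation}
We set $K=\infty$ if the distributional gradient of $g$ is not a locally integrable function.

\section*{Effect of costs: Main results}

\begin{theorem}
Let $V$ be convex, $g\in L^2(\rho)$ and $\eps>0$.
\begin{enumerate}
\item[(i)] For every $r\ge0$, $\ \Lambda_r(\eps)\le K\eps^{2/3}$.
\item[(ii)] Every stationary strategy attaining $\Lambda_0(\eps)$ has turnover at most $\frac23K\eps^{-1/3}$.
\item[(iii)] If $g$ is Lipschitz with constant $M>0$, then $\Lambda_0(\eps)$ is attained by a stationary strategy of DT-NT-DT type. At every position level, with at most one exception, its buying and selling regions in $\R^d$ are at distance at least $2(3\eps G/2M)^{1/3}$.
\end{enumerate}
\end{theorem}

\begin{theorem}
In the model (\ref{eq:dyn}), with $V$ not necessarily convex, every $g\in L^2(\rho)$ and $r\ge0$ satisfy $\liminf_{\eps\to0}\eps^{-2/3}\Lambda_r(\eps)\ge K$. Hence, if $V$ is convex,
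\[
\sup_{\eps>0}\frac{\Lambda_r(\eps)}{\eps^{2/3}}=\lim_{\eps\to0}\frac{\Lambda_r(\eps)}{\eps^{2/3}}=K\in[0,\infty].
\]
\end{theorem}

Multiplying $\theta$, $g$ and $G$ by a common factor multiplies the loss by that factor, so in the proofs we take $G=2$. In the next three subsections $V$ is convex, and $g$ is $M$-Lipschitz until we say otherwise.

\subsection*{Buying and selling regions; Width of the buffer}

Let $H$ be the space of functions that lie in $L^2(\rho)$ together with their gradients, and put $\bar g=\int g\rho\big/\!\int\rho$. For each position level $a\ne\bar g$, let $u=u_a$ minimise
\begin{equation}
J_a(u)=\int\Big(\shalf|\nabla u|^2+(a-g)u\Big)\rho
\qquad\mbox{over } u\in H,\ |u|\le\eps .
\label{eq:J}
\end{equation}
One should think of $u_a(x)$ as the marginal value of one more lot when $a$ lots are held. The buying, selling and no-trade regions at level $a$ are
\[
B_a=\{u_a=\eps\},\qquad S_a=\{u_a=-\eps\},\qquad N_a=\{|u_a|<\eps\}.
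\]
The single level $\bar g$ plays no part, and we drop the suffix $a$ when convenient.

The following facts are routine (see Appendix). The minimiser is unique and nonincreasing in $a$. The set $B_a$ has positive measure if $a<\bar g$, and $S_a$ has positive measure if $a>\bar g$. The function $u$ belongs to $W^{2,q}_{\rm loc}$ for all finite $q$, so it is $C^1$, its gradient vanishes off $N$, and It\^o's formula applies to it \cite[\S2.10]{Krylov}. Almost everywhere,
\begin{equation}
\LL u=(a-g)\one_N,\qquad g\ge a\ \mbox{on }B,\qquad g\le a\ \mbox{on }S .
\label{eq:pde}
\end{equation}

Put $D=2(3\eps/M)^{1/3}$ and define
\[
\omega(s)=\frac M8\Big(D^2s-\frac{s^3}{3}\Big)\quad(0\le s\le D),\qquad \omega(s)=2\eps\quad(s\ge D).
\]
This function is continuous and nondecreasing, with $4\omega''(s)=-Ms$ on $(0,D)$. We claim that
\begin{equation}
u(x)-u(y)\le\omega(|x-y|)\qquad\mbox{for all }x,y.
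\label{eq:modulus}
\end{equation}
The argument is a probabilistic form of the modulus-of-continuity method \cite{AC}.

Suppose that (\ref{eq:modulus}) fails at $(x,y)$. Start two copies $Y,Y'$ of the $\LL$-diffusion from these points and couple them by reflection \cite{LR}, so that the noise driving $Y'$ is the mirror image of that driving $Y$ in the hyperplane orthogonal to $Y-Y'$. Until they meet, $R=|Y-Y'|$ satisfies
\[
dR=-\frac{Y-Y'}{R}\cdot\big(\nabla V(Y)-\nabla V(Y')\big)\,dt+2\sqrt2\,d\widetilde W
\]
for a scalar Brownian motion $\widetilde W$. The drift is nonpositive by convexity, so they meet almost surely. The bounded process $\zeta=u(Y)-u(Y')-\omega(R)$ therefore starts positive and reaches zero in finite time.

While $\zeta>0$ we have $Y\notin S$, $Y'\notin B$ and $0<R<D$. By (\ref{eq:pde}) the drift of $\zeta$ is then at least
\[
\big(a-g(Y)\big)-\big(a-g(Y')\big)-4\omega''(R)\ \ge\ 0 .
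\]
So $\zeta$, stopped at zero, is a bounded submartingale with positive initial value and zero limit. This is impossible, which proves (\ref{eq:modulus}).

In particular $B_a$ and $S_a$ are at distance at least $D$, the width asserted in Theorem~1(iii). Also the functions $u_a$ are Lipschitz, uniformly in $a$.

\subsection*{Optimal strategy}

For any strategy write $\eta^a_t=\one\{\theta_t>a\}$. We have
\[
\shalf(\theta_t-g)^2=\int_\R(a-g)\big(\eta^a_t-\one_{g>a}\big)\,da ,
\]
with a nonnegative integrand, and the variation of $\theta$ is the integral over $a$ of that of $\eta^a$ (the coarea formula). Hence $A_t=\int A^a_t\,da$, where
\[
A^a_t=\int_0^t\shalf\sigma^2(a-g)\big(\eta^a_s-\one_{g>a}\big)\,ds+\eps\int_{(0,t]}|d\eta^a_s|\ \ge\ 0 .
\]
For almost every $a$ the process $\eta=\eta^a$ switches finitely often in bounded intervals, and we use its right-continuous version. Since $|u|\le\eps$, integration by parts and (\ref{eq:pde}) give
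\begin{equation}
\eps\,\ex\!\int_{(0,t]}|d\eta|\ \ge\ \ex\!\int_{(0,t]}u(X)\,d\eta
=\ex\big[\eta\,u(X)\big]_0^t-\ex\!\int_0^t\shalf\sigma^2\eta\,(a-g)\one_N\,ds .
\label{eq:parts}
\end{equation}
(The stochastic integral has mean zero because $\nabla u$ is bounded and $\ex\sigma^2<\infty$.) Add the running term of $A^a_t$ and discard the nonnegative part of it that accrues outside $N$. This leaves
\[
\ex A^a_t\ \ge\ \ex\big[\eta\,u(X)\big]_0^t+t\,\ell(a),\qquad \ell(a)=\int_{N_a}(g-a)_+\,\rho .
\]
The boundary term is at most $2\eps$ in size, so by Fatou's lemma $\Lambda_0\ge\int\ell(a)\,da$. The integral is finite, as the zero position shows that $\Lambda_0\le\shalf\int g^2\rho$.

Now let $\xi^a_t=1$ if the most recent visit of $X$ to $B_a\cup S_a$, at or before time $t$, was to $B_a$, and let $\xi^a_t=0$ otherwise. Such a visit exists by recurrence. The process $\xi^a$ is stationary, and it switches finitely often in bounded intervals because $B_a$ and $S_a$ are separated. It switches up only where $u=\eps$ and down only where $u=-\eps$, so it gives equality in (\ref{eq:parts}). By (\ref{eq:pde}) it accrues no running loss outside $N$, and by stationarity its boundary term vanishes. Its expected loss is therefore exactly $t\,\ell(a)$.

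As $a$ increases, $B_a$ shrinks and $S_a$ grows, so $\xi^a_t$ is nonincreasing in $a$. The $\xi^a$ are therefore the layers of one position,
\[
\theta^*_t=\int_\R\big(\xi^a_t-\one_{a<0}\big)\,da .
\]
Because $\int\ell\,da<\infty$, this is finite and of locally finite variation, and it is right-continuous by dominated convergence. It is stationary and attains $\Lambda_0=\int\ell\,da$. It stays between $\sup\{a:X_t\in B_a\}$ and $\inf\{a:X_t\in S_a\}$ and moves only when one of these pushes it, so it is of DT-NT-DT type. This completes Theorem~1(iii).

\subsection*{Turnover and loss}

Assume for now that $g$ is also $C^1$. Fix a level $a$ and let $\tau$ be the exit time of $Y$ from $N$, which is finite almost surely. Define
\[
p(x)=\pr_x(Y_\tau\in B),\qquad C=\int|\nabla p|^2\rho,\qquad
\GG f(x)=\ex_x\!\int_0^\tau f(Y_t)\,dt,\qquad v=\GG1 .
\]
Thus $C$ is the capacity between the buying and selling regions, $\GG$ is the Green's operator of the NT region, and $v$ is the mean exit time. Write $\langle f_1,f_2\rangle=\int_Nf_1f_2\,\rho$. The operator $\GG$ is symmetric and positive semidefinite for this pairing, because it is the time integral of a symmetric semigroup.

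We need three ingredients, each proved in the Appendix. The first is a pair of identities for the capacity:
\begin{equation}
\int\nabla p\cdot\nabla u\,\rho=2\eps C,\qquad
\int\shalf p(1-p)\,|\nabla p|^2\rho=\frac C{12}.
\label{eq:cap}
\end{equation}
The second is a gradient estimate, and is where convexity enters again:
\begin{equation}
|\nabla u|\le\GG|\nabla g|\quad\mbox{on }N.
\label{eq:grad}
\end{equation}
The third says that the exit times of all the layers share a fixed budget:
\begin{equation}
\int_\R v_a(x)\,da\le2\eps\quad\mbox{for every }x .
\label{eq:budget}
\end{equation}
By (\ref{eq:budget}) we may discard a null set of levels and suppose that $v$ is finite almost everywhere.

The process $\xi^a$ records which region was visited last, and $p$ is the probability that $B$ is visited next. By reversibility, $\ex[\xi^a_t\,|\,X_t]=p(X_t)$. If $n_a$ denotes the expected number of switches of $\xi^a$ per unit time, equality in (\ref{eq:parts}) therefore reads
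\[
\eps n_a=-\int p\,\LL u\,\rho=\int\nabla p\cdot\nabla u\,\rho ,
\qquad\mbox{so that}\qquad n_a=2C_a .
\]

To bound the capacity, put $\psi=|\nabla p|^2$. As $\LL p=0$ in $N$, the nonnegative function $\shalf p(1-p)$ is mapped by $\LL$ to $-\psi$ there. It\^o's formula gives $\GG\psi\le\shalf p(1-p)$, and so $\langle\psi,\GG\psi\rangle\le C/12$ by (\ref{eq:cap}). For $f\ge0$, symmetry and the inequality $2f(x)f(y)\le f(x)^2+f(y)^2$ give $\langle f,\GG f\rangle\le\langle f^2,v\rangle$. Hence
\[
2\langle f,\GG\psi\rangle\ \le\ \langle f,\GG f\rangle+\langle\psi,\GG\psi\rangle\ \le\ \langle f^2,v\rangle+\frac C{12}.
\]
Take $f=\one_{v>1/k}\,\GG\psi/v$, for which $\langle f^2,v\rangle$ is finite, and let $k\to\infty$. The result is
\begin{equation}
\int_N\frac{(\GG\psi)^2}{v}\,\rho\le\frac C{12}.
\label{eq:hardy}
\end{equation}

Now use in turn (\ref{eq:cap}), (\ref{eq:grad}), the symmetry of $\GG$, Cauchy--Schwarz inside $\GG$, and H\"older's inequality with (\ref{eq:hardy}):
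\begin{align*}
2\eps C&\le\big\langle|\nabla p|,\GG|\nabla g|\big\rangle
=\big\langle\GG|\nabla p|,|\nabla g|\big\rangle
\le\int_N|\nabla g|\,(v\,\GG\psi)^{1/2}\rho\\
&\le\left(\int|\nabla g|^{4/3}v\,\rho\right)^{3/4}\left(\frac C{12}\right)^{1/4}.
\end{align*}
Since $C$ is finite, this rearranges to
\[
n_a=2C_a\le(3\eps)^{-1/3}\int|\nabla g|^{4/3}\,\frac{v_a}{2\eps}\,\rho .
\]
Integrating over $a$ and using (\ref{eq:budget}), we find that the turnover of $\theta^*$ is at most
\begin{equation}
(3\eps)^{-1/3}\int|\nabla g|^{4/3}\rho={\textstyle\frac23}K\eps^{-1/3}.
\label{eq:turn}
\end{equation}

The loss follows by integrating in the cost. If the strategy that is optimal for $\eps_1$ is run at a cost $\eps_2>\eps_1$, its loss rate rises by $\eps_2-\eps_1$ times its turnover. So $\Lambda_0(\eps_2)-\Lambda_0(\eps_1)\le\frac23K\eps_1^{-1/3}(\eps_2-\eps_1)$, and summing over finer and finer partitions gives
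\begin{equation}
\Lambda_0(\eps_2)-\Lambda_0(\eps_1)\le K\big(\eps_2^{2/3}-\eps_1^{2/3}\big),\qquad0<\eps_1<\eps_2 .
\label{eq:incr}
\end{equation}
Also $\Lambda_r\le\Lambda_0$, because a stationary strategy has the same loss rate for every $r$.

Both of these inequalities extend by approximation to every $g\in L^2(\rho)$ with $K<\infty$, and $\Lambda_0(\eps)\to0$ as $\eps\to0$ (see Appendix). Letting $\eps_1\to0$ in (\ref{eq:incr}) proves Theorem~1(i). If a stationary strategy with turnover $T$ attains $\Lambda_0(\eps)$, then $\Lambda_0(\eps_1)\le\Lambda_0(\eps)-(\eps-\eps_1)T$ for $\eps_1<\eps$. Comparing with (\ref{eq:incr}) and letting $\eps_1\uparrow\eps$ proves Theorem~1(ii).

\subsection*{Small transaction costs: A matching lower bound}

We now drop convexity and assume only that $g\in L^2(\rho)$. The idea is the usual one of a shadow price: trading without friction at a price inside the bid-offer can only help.

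Let $(U,\beta,\gamma)$ be bounded adapted processes, jointly stationary with $X$, such that
\[
|U|\le\eps,\qquad dU=\shalf\sigma^2\beta\,dt+\sigma\,\gamma\cdot dW,\qquad \ex[U^2/\sigma^2]<\infty .
\]
Define
\[
Q=\ex\Big[\shalf\sigma^2\big(-g\beta-\shalf\beta^2\big)\Big].
\]
We claim that for every strategy and every $h\in C^1_c(0,\infty)$,
\begin{equation}
\ex\int h^2\,dA\ \ge\ Q\int h^2\,dt-4\,\ex[U^2/\sigma^2]\int h'^2\,dt .
\label{eq:dual}
\end{equation}
We may suppose that the LHS is finite. Then $\ex\int h^2\sigma^2\theta^2\,dt<\infty$, so the stochastic integral that arises on integrating by parts has mean zero, and
\[
\eps\,\ex\int h^2|d\theta|\ \ge\ \ex\int h^2U\,d\theta=-\ex\int\theta\,h\,j\,dt,
\qquad j=\shalf\sigma^2\beta h+2h'U .
\]
For every real $\theta$ we have $\frac14h^2\sigma^2(\theta-g)^2-\theta hj\ge-ghj-j^2/\sigma^2$. Expand the RHS and integrate. The terms containing $hh'$ vanish by stationarity, and what remains is (\ref{eq:dual}).

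For $r>0$ we may use any $h$ with $h^2\le re^{-rt}$. For $r=0$ we use $h(t)=t_0^{-1/2}h_0(t/t_0)$, with $|h_0|\le1$ supported in $(0,1)$, and let $t_0\to\infty$. It follows that for every $\kappa\in(0,1)$,
\begin{equation}
\Lambda_0\ge Q,\qquad \Lambda_r\ge\kappa Q-c_{r,\kappa}\,\ex[U^2/\sigma^2],
\label{eq:dual2}
\end{equation}
where $c_{r,\kappa}$ depends only on $r$ and $\kappa$. Reversibility has not been used so far.

Shadow prices that are cubic in the deviation from the target are used in \cite{KM}. As our target may be rough, we build one that does not involve $g$ at all. Fix a unit vector $e$, a number $c>0$ and $\chi\in C_c^\infty(\R^d)$ with $|\chi|\le1$, and put $w=\eps^{1/3}/c$. Let $m_t$ be the centre of a buffer of half-width $w$ dragged along by $e\cdot X_t$. In other words,
\[
Z_t=(e\cdot X_t-m_t)/w\in[-1,1],
\]
and the continuous process $m$ rises only when $Z=1$ and falls only when $Z=-1$. This defines a stationary process, because the buffer forgets its starting point once $e\cdot X$ has moved by $2w$. We show in the Appendix that
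\begin{equation}
\pr(Z_t<z\,|\,X_t=x)=\shalf(1+z)+O(w),
\label{eq:unif}
\end{equation}
uniformly for $|z|<1$ and $x$ in a compact set.

Set $F(z)=\shalf(3z-z^3)$ and $U=\eps\chi(X)F(Z)$. As $F'(\pm1)=0$, there is no $dm$ term in $dU$, and
\begin{align*}
\beta&=\eps\Big(\frac{\chi F''(Z)}{w^2}+\frac{(2\partial_e\chi-\chi\,\partial_eV)F'(Z)}{w}+F(Z)\,\LL\chi\Big),\\
\gamma&=\eps\Big(\frac{\chi F'(Z)}{w}\,e+F(Z)\nabla\chi\Big).
\end{align*}
Under the uniform law on $[-1,1]$, the functions $F'$, $F''$ and $F''^2$ have means $1$, $0$ and $3$. By (\ref{eq:unif}), therefore,
\[
\eps^{-2/3}\,\ex\big[{\textstyle\frac14}\sigma^2\beta^2\big]\to{\textstyle\frac32}c^4\int\chi^2\rho ,
\]
and the functions $\bar\beta_\eps(x)=\eps^{-2/3}\ex[\beta\,|\,X=x]$ remain bounded as $\eps\to0$. They vanish outside the support of $\chi$.

For $f\in C_c^\infty$ the process $f(X)U$ is stationary, so its mean drift is zero:
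\[
\ex\big[\shalf\sigma^2(f\beta+U\LL f+2\nabla f\cdot\gamma)\big]=0 .
\]
Dividing by $\eps^{2/3}$ and using (\ref{eq:unif}) again, we obtain
\[
\int f\bar\beta_\eps\,\rho\ \to\ -2c\int\chi\,\partial_ef\,\rho=2c\int f\,\partial_e(\chi\rho).
\]
Since the $\bar\beta_\eps$ are uniformly bounded, convergence to the last expression extends to all locally integrable $f$, and in particular to $f=g$. This identifies the limit of $\eps^{-2/3}Q$.

We may add finitely many such processes, with parameters $(e_i,c_i,\chi_i)$, provided that the $\chi_i$ have disjoint supports. The bound $|U|\le\eps$ is preserved, $Q$ is additive, and $\ex[U^2/\sigma^2]=O(\eps^2)$. Writing $\lambda=\liminf_{\eps\to0}\eps^{-2/3}\Lambda_r(\eps)$ and letting $\kappa\uparrow1$ in (\ref{eq:dual2}), we get
\begin{equation}
\lambda\ \ge\ \sum_i\left(-2c_i\int g\,\partial_{e_i}(\chi_i\rho)-{\textstyle\frac32}c_i^4\int\chi_i^2\rho\right).
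\label{eq:sum}
\end{equation}

Suppose that $\lambda<\infty$, as otherwise there is nothing to prove. A single term of (\ref{eq:sum}) bounds $|\int g\,\partial_e(\chi\rho)|$ uniformly over $|\chi|\le1$. As $\rho$ is $C^1$ and positive, the distributional gradient of $g$ is then a locally finite vector measure, which we call $\Gamma$. Let the $\chi_i$ converge to the indicators of disjoint compact sets $E_i$. Then
\[
\lambda\ \ge\ 2\int\rho\,\varphi\cdot d\Gamma-{\textstyle\frac32}\int|\varphi|^4\rho
\]
for $\varphi=\sum_ic_ie_i\one_{E_i}$. By inner regularity and uniform approximation, the same holds for every bounded Borel vector field $\varphi$ of compact support.

Large multiples of fields carried by Lebesgue-null sets show that $\Gamma$ has no singular part. Finally, truncations of $\varphi=3^{-1/3}|\nabla g|^{-2/3}\nabla g$ give
\[
\lambda\ge\shalf\,3^{2/3}\int|\nabla g|^{4/3}\rho=K .
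\]
This proves Theorem~2.

\section*{Examples}

{\bf The OU process.} Let the traded instrument obey $dX_t=-bX_t\,dt+\sigma\,dW_t$, and write $s=\sigma/\sqrt{2b}$ for its equilibrium standard deviation. The costfree rate of utility is $Gb/4$, and Theorem~1 gives, for every $\eps$,
\[
\frac{\Lambda_r(\eps)}{Gb/4}\le\left(\frac{3\eps}{s}\right)^{2/3},
\qquad
\mbox{long-run horizontal half-width}\ \ge\ (3\eps s^2)^{1/3}.
\]
At the two cost levels used in \cite{MS}, namely $\eps/s=0.03$ and $0.24$, at least 79\% and 19\% of the costfree value survives. The horizontal direction is the right one for such a bound: the vertical width at the equilibrium point is found in \cite{LC} to stay bounded as $\eps\to\infty$, whereas $\delta$ in (\ref{eq:cube}) does not.

Theorem~1 also covers the extended OU model of \cite{MS}, in which the volatility is $\sigma(1+c^2X^2)^\nu$, for $0\le\nu\le\frac14$.

\medskip\noindent
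{\bf Steep reversion.} Let the traded instrument obey $dX_t=-\mathrm{sgn}(X_t)|X_t|^\alpha\,dt+dW_t$, with $\alpha>0$. The potential is convex and $C^1$, and $|g'|^{4/3}$ is proportional to $|x|^{4(\alpha-1)/3}$. So the two-thirds law holds, with constant (\ref{eq:K}), precisely when $\alpha>\frac14$. This includes the range $\frac14<\alpha\le\frac12$, in which the squared gamma is not locally integrable. For $\alpha\le\frac14$ no family of strategies has loss $O(\eps^{2/3})$.

\medskip\noindent
{\bf Convexity cannot be dropped.} Take $d=1$ and $G=\sigma^2=2$. Let the factor move in the double well $V=nP+\mbox{const}$, where $P(x)=(x^2-1)^2$ and $n\ge1$. Let the target $g(x)$ be $x$, capped at $\pm\frac13$. As $P\ge\frac{64}{81}$ wherever $g'\ne0$, and $\int e^{-nP}$ is of order $n^{-1/2}$, we have $K=O(\sqrt n\,e^{-64n/81})$.

The odd function
\[
u(x)=\int_0^x\frac1{\rho(y)}\int_y^\infty g(z)\rho(z)\,dz\,dy
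\]
has bounded derivative and solves $\LL u=-g$. Its supremum $\eps_n$ satisfies
\[
\eps_n\le\frac13\iint_{0<y<z}e^{n(P(y)-P(z))}\,dz\,dy=O(e^n).
\]
Indeed $P(y)\le1$ for $y\le1$, and the contribution from $y>1$ is at most its finite value at $n=1$. Applying (\ref{eq:dual2}) with $U=u(X)$ gives
\[
\Lambda_0(\eps_n)\ge\shalf\ex\,g(X)^2\to{\textstyle\frac1{18}},
\qquad\mbox{whereas}\qquad
K\eps_n^{2/3}=O\big(\sqrt n\,e^{-10n/81}\big)\to0 .
\]
So without convexity no fixed multiple of the leading-order formula bounds the loss.

\medskip\noindent
{\bf Reversibility cannot be dropped.} Take $d=2$, $G=\sigma^2=2$ and $g(x)=x_1$, and add a rotation to the OU dynamics:
\[
dX_t=\big(-X_t+\Omega X_t^\perp\big)\,dt+\sqrt2\,dW_t,\qquad x^\perp=(-x_2,x_1).
\]
The invariant law is standard Normal for every $\Omega$, so the leading-order formula is always $\shalf(3\eps)^{2/3}$. Let $\chi$ be a smooth radial cutoff and put $U=-\chi(X)X_2/\Omega$. For fixed $\eps$ and large $\Omega$ we have $|U|\le\eps$ and $\beta=-\chi X_1+O(1/\Omega)$. Hence $Q\to\ex[(\chi-\shalf\chi^2)X_1^2]$, which can be made as close to $\shalf$ as we please.

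By (\ref{eq:dual2}), $\Lambda_0(\eps)\to\shalf$ as $\Omega\to\infty$. This is the whole of the costfree value, however small $\eps$ may be.

\section*{Conclusions}

For the reversible factor model (\ref{eq:dyn}) with a convex potential, started in equilibrium, the leading-order loss $K\eps^{2/3}$ is an upper bound at every cost. For each individual target, $K$ is the smallest constant for which this is so. In the long-run problem the leading-order turnover is likewise an upper bound, and for Lipschitz targets the cube-root width at the largest gamma is a lower bound. We have not proved these last two statements for the discounted problem.

One case of \cite{MS} remains open. In our double-well example the target is chosen independently of the factor's drift. When the factor is itself the traded asset the two are tied by $g=-\shalf GV'$, and we do not know whether Theorem~1(i) then survives without convexity. The extended OU model with $\nu>\frac14$ would be the natural test.

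\begin{thebibliography}{99}

\bibitem{AC} B.~Andrews and J.~Clutterbuck. Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue. {\em Anal. PDE}, 6, 2013.

\bibitem{Autran} A.~Autran. Singular tracking of fractional Brownian motion under proportional costs. arXiv:2611.01727, 2026.

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. {\em Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BM} B.~Bouchard and J.~Muhle-Karbe. Simple bounds for utility maximization with small transaction costs. arXiv:1802.06120, 2018.

\bibitem{BBM} J.~Bourgain, H.~Brezis and P.~Mironescu. Another look at Sobolev spaces. In {\em Optimal Control and Partial Differential Equations}. IOS Press, 2001.

\bibitem{CRT1} J.~Cai, M.~Rosenbaum and P.~Tankov. Asymptotic lower bounds for optimal tracking: a linear programming approach. arXiv:1510.04295, 2015.

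\bibitem{CRT2} J.~Cai, M.~Rosenbaum and P.~Tankov. Asymptotic optimal tracking: feedback strategies. arXiv:1603.09472, 2016.

\bibitem{DN} M.~H.~A. Davis and A.~R. Norman. Portfolio selection with transaction costs. {\em Math. Oper. Res.}, 15(4):676--713, 1990.

\bibitem{LC} J.~de Lataillade and A.~Chaouki. Equations and shape of the optimal band strategy. arXiv:2003.04646, 2020.

\bibitem{EV} W.~E and E.~Vanden-Eijnden. Towards a theory of transition paths. {\em J. Stat. Phys.}, 123:503--523, 2006.

\bibitem{FOT} M.~Fukushima, Y.~Oshima and M.~Takeda. {\em Dirichlet Forms and Symmetric Markov Processes}. De Gruyter, 2nd edition, 2011.

\bibitem{GT} X.~Guo and P.~Tomecek. Connections between singular control and optimal switching. {\em SIAM J. Control Optim.}, 47(1):421--443, 2008.

\bibitem{KM} J.~Kallsen and J.~Muhle-Karbe. Option pricing and hedging with small transaction costs. arXiv:1209.2555, 2012.

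\bibitem{KS} D.~Kinderlehrer and G.~Stampacchia. {\em An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.

\bibitem{Krylov} N.~V. Krylov. {\em Controlled Diffusion Processes}. Springer, 1980.

\bibitem{LR} T.~Lindvall and L.~C.~G. Rogers. Coupling of multidimensional diffusions by reflection. {\em Ann. Probab.}, 14(3):860--872, 1986.

\bibitem{Martin} R.~J. Martin. Optimal multifactor trading under proportional transaction costs. arXiv:1204.6488, 2012.

\bibitem{MS} R.~J. Martin and T.~Sch\"oneborn. Mean reversion pays, but costs. {\em RISK}, 24(2):84--89, 2011. Longer version: arXiv:1103.4934.

\bibitem{SS} S.~E. Shreve and H.~M. Soner. Optimal investment and consumption with transaction costs. {\em Ann. Appl. Probab.}, 4(3):609--692, 1994.

\bibitem{ST} H.~M. Soner and N.~Touzi. Homogenization and asymptotics for small transaction costs. {\em SIAM J. Control Optim.}, 51(4):2893--2921, 2013.

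\bibitem{WW} A.~E. Whalley and P.~Wilmott. An asymptotic analysis of an optimal hedging model for option pricing with transaction costs. {\em Math. Finance}, 7(3):307--324, 1997.

\end{thebibliography}

\section*{Appendix}

\subsection*{Note on the minimiser $u_a$}

A minimiser of (\ref{eq:J}) exists by weak compactness. By strict convexity in $\nabla u$, two minimisers differ by a constant, and that constant is zero because $\int(a-g)\rho\ne0$.

We use the standard interior regularity of obstacle problems \cite[Ch.~IV]{KS}: with constant obstacles, a positive $C^1$ weight and a locally bounded source, the minimiser is in $W^{2,q}_{\rm loc}$ for all $q<\infty$. One-sided variations give $\LL u\ge a-g$ off $S$ and $\LL u\le a-g$ off $B$. The first and second derivatives of $u$ vanish almost everywhere on a level set, and (\ref{eq:pde}) follows.

As $\rho$ is integrable and $\LL u\in L^1(\rho)$, cutting off at infinity shows that
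\[
\int f\,\LL u\,\rho=-\int\nabla f\cdot\nabla u\,\rho\qquad\mbox{for bounded }f\in H.
\]
Taking $f=1$ gives $\int_{B\cup S}(g-a)\rho=(\bar g-a)\int\rho$. In view of the signs in (\ref{eq:pde}), $B$ has positive measure if $a<\bar g$, and $S$ has positive measure if $a>\bar g$.

For $a<a'$ we have
\[
J_a(u_a\vee u_{a'})+J_{a'}(u_a\wedge u_{a'})=J_a(u_a)+J_{a'}(u_{a'})-(a'-a)\int(u_{a'}-u_a)_+\,\rho ,
\]
so minimality forces $u_{a'}\le u_a$.

\subsection*{Note on the capacity identities (\ref{eq:cap})}

The diffusion $Y$ is associated with the regular Dirichlet form $\int\nabla f_1\cdot\nabla f_2\,\rho$ on $H$. We use the Dirichlet principle in the following form \cite[\S4.6]{FOT}. If $u\in H$ is bounded and continuous, and $\tau$ is the exit time from an open set $N$, then $x\mapsto\ex_xu(Y_\tau)$ is a quasi-continuous member of $H$. It is orthogonal, for the Dirichlet form, to every quasi-continuous member of $H$ that vanishes quasi-everywhere off $N$.

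In our case $\ex_xu(Y_\tau)=\eps(2p-1)$. So $p\in H$, and $p$ is $\LL$-harmonic in $N$, hence locally $W^{2,q}$ there. Orthogonality of $p$ to $u-\eps(2p-1)$ is the first identity. For the second, put
\[
\Phi(y)=\int_0^y\Big(\shalf z(1-z)-{\textstyle\frac1{12}}\Big)\,dz .
\]
As $\Phi(0)=\Phi(1)=0$, the function $\Phi(p)$ vanishes off $N$. Orthogonality then gives $\int\Phi'(p)|\nabla p|^2\rho=0$, as required.

\subsection*{Note on the gradient estimate (\ref{eq:grad})}

This is a stopped version of the Bakry--\'Emery gradient estimate \cite{BGL}. Let $Y^x$ and $Y^y$ start at $x$ and $y$ and be driven by the same Brownian motion. Since $V$ is convex, $|Y^x_t-Y^y_t|\le|x-y|$ for all $t$.

Let $N'$ be a bounded open set containing $x$, with closure in $N$. The exit time $\tau'$ of $Y^x$ from $N'$ is integrable. If $y$ is close enough to $x$, then $Y^y$ stays in $N$ until $\tau'$, and by (\ref{eq:pde})
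\[
u(x)-u(y)=\ex\Big[u(Y^x_{\tau'})-u(Y^y_{\tau'})+\int_0^{\tau'}\big(g(Y^x_t)-g(Y^y_t)\big)\,dt\Big].
\]
Both $u$ and $g$ are $C^1$ and Lipschitz. Dividing by $|x-y|$ and letting $y\to x$, we obtain
\[
|\nabla u(x)|\le\ex\,|\nabla u(Y^x_{\tau'})|+\ex\int_0^{\tau'}|\nabla g(Y^x_t)|\,dt .
\]
Now let $N'$ increase to $N$, so that $\tau'\uparrow\tau<\infty$. The first term tends to zero, because $\nabla u$ is bounded, continuous and zero off $N$. The second increases to $\GG|\nabla g|(x)$.

\subsection*{Note on the exit-time budget (\ref{eq:budget})}

By (\ref{eq:modulus}) the family $(u_a)$ is equicontinuous. Any locally uniform limit of $u_{a'}$ as $a'\to a$ minimises $J_a$, by lower semicontinuity. So by uniqueness $u_{a'}\to u_a$ locally uniformly, for $a\ne\bar g$.

Let $x\in N_a$, and let $N'$ and $\tau'$ be as in the previous note. For $a'>a$ close to $a$, the closure of $N'$ also lies in $N_{a'}$. The function $f=(u_a-u_{a'})/(a'-a)$ is then nonnegative and satisfies $\LL f=-1$ in $N'$, whence $f(x)\ge\ex_x\tau'$. Letting $a'\downarrow a$ and then $N'\uparrow N_a$, we find
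\[
v_a(x)\le-\frac{\partial u_a(x)}{\partial a}
\]
wherever the derivative exists. This also holds for $x\notin N_a$, where $v_a(x)=0$. Since $a\mapsto u_a(x)$ is nonincreasing with values in $[-\eps,\eps]$, integration over $a$ gives (\ref{eq:budget}).

\subsection*{Note on irregular targets}

Applying Minkowski's inequality to each strategy shows that, for $r\ge0$ and any two targets,
\begin{equation}
\big|\Lambda_r(\eps;g_1)^{1/2}-\Lambda_r(\eps;g_2)^{1/2}\big|\le\Big(\shalf\int(g_1-g_2)^2\rho\Big)^{1/2}.
\label{eq:cont}
\end{equation}
If $K<\infty$, we can truncate the values of $g$, cut it off at infinity and mollify. This yields targets in $C^\infty_c$ that converge to $g$ in $L^2(\rho)$ and whose gradients converge in $L^{4/3}(\rho)$. By (\ref{eq:cont}), both (\ref{eq:incr}) and the inequality $\Lambda_r\le\Lambda_0$ pass to the limit.

To see that $\Lambda_0(\eps)\to0$ as $\eps\to0$, it is enough by (\ref{eq:cont}) to treat bounded continuous $g$. Rebalancing to the target at intervals of length $t_0$ gives
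\[
\Lambda_0(\eps)\le\sup_{0\le t\le t_0}\ex\Big[{\textstyle\frac14}\sigma(X_0)^2\big(g(X_0)-g(X_{-t})\big)^2\Big]+\frac{2\eps\sup|g|}{t_0}.
\]
Let $\eps\to0$ and then $t_0\to0$. The first term vanishes in the limit by dominated convergence.

\subsection*{Note on the law of the buffer (\ref{eq:unif})}

Condition on $X_0=x$ and put $y=e\cdot x-wz$. The event $Z_0<z$ is the event $m_0>y$. Up to a null set, it occurs exactly when $e\cdot X$ visited $y+w$ more recently than $y-w$. By reversibility its probability is that of $X$, started at $x$, leaving the slab $|e\cdot X-y|<w$ through the upper face.

Let $\tau_0$ be the first time that $X$ leaves either the slab or the unit ball about $x$. Uniformly for $x$ in a compact set, the coefficients of (\ref{eq:dyn}) are bounded on that ball and $\sigma$ is bounded away from zero. For small $w$ the drift of $(e\cdot X-y)^2$ before $\tau_0$ is thus bounded below by a positive constant, and so $\ex\tau_0=O(w^2)$. It follows that
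\[
\ex|X_{\tau_0}-x|^2=O(w^2),\qquad \ex[e\cdot X_{\tau_0}-y]=wz+O(w^2).
\]
By the first estimate, the probability of leaving through the sphere is $O(w^2)$. By the second, the probabilities of the upper and lower faces differ by $z+O(w)$. As they sum to $1-O(w^2)$, this gives (\ref{eq:unif}).

\end{document}
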